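\documentclass[amsmath,amssymb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ET}{\mathbb{E}_{\mathcal T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\KR}{K^{(\mathrm R)}}
\newcommand{\ZG}{Z_{\mathrm G}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A short derivation of local kernel renormalization in shallow convolutional networks,\\ and conditions under which it is exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bayesian network with one convolutional hidden layer can reweight the correlations between input patches when the number of examples $P$ is proportional to the number of channels $N$. Aiudi \emph{et al.} described this effect by an effective action with a matrix order parameter. Their calculation uses four families of delta functions and an unproved Gaussian approximation. First, we show that under the same approximation, for any training set and odd activation, the action follows from a single conditioning: the order parameter is the Gram matrix of the readout weights. Second, we justify the approximation at the level of the free energy, using two integrations by parts and a leave-one-out bound. This part assumes positive temperature, a fixed number of patches, an odd activation with two bounded continuous derivatives, and i.i.d.\ examples with bounded labels and centered sub-Gaussian inputs, the patches having dimension at least of order $P$. The action then gives the true free energy at small load $P/N$. At every load, it gives the free energy of the configurations in which no channel has a nearly macroscopic readout. A restriction of this kind is necessary: we give an example that meets all the assumptions and in which the action fails to give the full free energy.
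\end{abstract}

\maketitle

\section{Introduction}

With infinitely many channels and a fixed training set, a Bayesian convolutional neural network (CNN) is a Gaussian process whose kernel does not depend on the labels \cite{Neal,Novak}. To see the kernel adapt, one can let the number of examples $P$ and the width $N$ diverge at fixed load $\alpha=P/N$. In this proportional limit, Li and Sompolinsky \cite{LiSompolinsky} found that the kernel of a fully-connected linear network is multiplied by a data-dependent number. Pacelli \emph{et al.} \cite{Pacelli} obtained the same picture for one nonlinear hidden layer from a heuristic Gaussian equivalence.

Aiudi \emph{et al.} \cite{Aiudi} applied this equivalence to one convolutional layer. Their main result is an effective action in which the number becomes a matrix $\bar Q$, with an entry for each pair of patches. They called the effect \emph{local kernel renormalization}. Their derivation integrates out the weights and introduces delta functions for the outputs, the pre-activations, the projected activations and the covariance of the latter. The matrix $\bar Q$ appears at the end, as a Fourier multiplier.

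Later work has clarified the result in several directions. Bassetti \emph{et al.} \cite{Bassetti} proved that the outputs of a \emph{linear} CNN are a Wishart mixture of Gaussians; see also Ref.~\cite{ZavatoneVeth} for fully-connected layers. Baglioni \emph{et al.} \cite{EWA} recovered local renormalization for nonlinear networks, and extended it to many layers, by postulating that empirical kernels fluctuate like Wishart matrices. Large deviations of nonlinear CNNs are understood rigorously at fixed $P$ \cite{LDP}. In the proportional limit, Camilli \emph{et al.} \cite{Camilli} proved a Gaussian equivalence for fully-connected networks with Gaussian inputs and a teacher drawn from the prior, where the Nishimori identities are available. Finally, sampling experiments and an approximate theory \cite{TwoFluid} indicate that kernel renormalization breaks down at large load, where a few hidden units \emph{condense}, that is, acquire readout weights of order $\sqrt N$.

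Two questions remain. (i) How much calculation does the effective action need? (ii) When does it describe the nonlinear network itself?

Our answer to both is to keep the readout weights fixed instead of integrating them out. First, the Gaussian equivalence then makes the output a Gaussian vector whose covariance is already the renormalized kernel. This gives the result of Ref.~\cite{Aiudi}, in its original generality, in a few lines (Theorem~\ref{thm:action}). Second, at fixed readouts the true network can be compared with that Gaussian vector directly. For smooth activations and independent high-dimensional examples, we prove that the two free energies agree in the absence of condensation, and we exclude condensation at small load (Theorem~\ref{thm:exact}). No teacher model is needed. Without such restrictions the two free energies can differ (Proposition~\ref{prop:false}).

Several ingredients are borrowed. The mixture in Theorem~\ref{thm:action} is the one known for linear networks \cite{ZavatoneVeth,Bassetti}, and the scalar order parameter is interpreted as a squared readout norm in Refs.~\cite{LiSompolinsky,TwoFluid}. We use the interpolation of Nourdin, Peccati and Viens \cite{NPV}, iterating the integration by parts as in Ref.~\cite{NP}; Ref.~\cite{Camilli} also combines interpolation with repeated integration by parts. The principle that a small Hessian implies nearly Gaussian behavior is due to Chatterjee \cite{Chatterjee}. Hu and Lu \cite{HuLu} combined a central limit theorem with a sup-norm bound to treat random features. Our counterexample is a rigorous instance of the condensation described in Ref.~\cite{TwoFluid}. We are not aware of an earlier proof of Theorem~\ref{thm:exact}, even for one patch.

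\section*{Results}

\section{The order parameter of a shallow CNN is the Gram matrix of its readouts}

Let $\mathcal T=\{(x^\mu,y^\mu)\}_{\mu=1}^P$ be a training set, with $x^\mu\in\R^{N_0}$ and $y^\mu\in\R$. The network has $N$ channels, filters of size $M\le N_0$, stride $s$ and $p=\lfloor N_0/s\rfloor$ patches, with periodic boundary conditions. The Gaussian priors of the two layers have precisions $\lambda_0$ and $\lambda_1$. We collect the $i$-th patches of all the inputs in the $P\times M$ matrix
\[
(X_i)_{\mu m}=x^\mu_{si+m}\big/\sqrt{\lambda_0M}.
\]
After absorbing the normalizations into the weights, the vector of outputs on the training set is
\begin{equation}
f=\sum_{a=1}^N\sum_{i=1}^p u_{ai}\,\sigma(X_iw_a)\in\R^P,
\qquad w_a\sim\mathcal N(0,\Id_M),
\quad u_a\sim\mathcal N\Big(0,\frac{\Id_p}{\lambda_1pN}\Big).
\label{eq:net}
\end{equation}
All weights are independent, and the odd function $\sigma$ acts entrywise. The readouts of Ref.~\cite{Aiudi} are $v_i^a=\sqrt{pN}\,u_{ai}$. We write $|\cdot|$ for the Euclidean norm, so that $|u|^2=\sum_a|u_a|^2$, and $\|\cdot\|$ for the operator norm. The symbol $\E$ denotes a prior average at fixed data. At inverse temperature $\beta\in(0,\infty)$ the partition function is
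\[
Z=\E\,\phi(f),\qquad \phi(z)=e^{-\beta|y-z|^2/2}.
\]

Since $\sigma$ is odd, $\sigma(X_iw_a)$ has mean zero. The local kernels, which we assume finite, and the renormalized kernel are the $P\times P$ matrices
\[
K^{ij}=\E\,\sigma(X_iw_1)\sigma(X_jw_1)^\top,
\qquad
\KR(\bar Q)=\frac1{\lambda_1p}\sum_{i,j=1}^p\bar Q_{ij}K^{ij}.
\]
The effective action of Ref.~\cite{Aiudi} is a function of two symmetric $p\times p$ matrices:
\begin{align}
S(Q,\bar Q)&=-\Tr Q\bar Q+\Tr\log(\Id+Q)+\frac{\alpha}{P}\,\Phi(\bar Q),
\label{eq:action}\\
\Phi(\bar Q)&=\Tr\log\big(\Id+\beta\KR(\bar Q)\big)+y^\top\big(\Id/\beta+\KR(\bar Q)\big)^{-1}y.\nonumber
\end{align}
It is stationary in $Q$ at $Q=\bar Q^{-1}-\Id$, where it takes the value
\[
S_*(\bar Q)=I(\bar Q)+\Phi(\bar Q)/N,\qquad I(\bar Q)=\Tr\bar Q-\log\det\bar Q-p .
\]

The one approximation made in Ref.~\cite{Aiudi} is to treat the vector $(b\cdot\sigma(X_iw_a))_{i\le p}$, for each $b\in\R^P$, as a centered Gaussian with covariance $b^\top K^{ij}b$. The filters enter $b\cdot f$ only through these vectors. The approximation therefore amounts to replacing $f$ and $Z$ by
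\begin{equation}
g=\sum_{a,i}u_{ai}\gamma_{ai},\qquad \ZG=\E\,\phi(g),
\label{eq:GE}
\end{equation}
where the $\gamma_{ai}\in\R^P$ are jointly Gaussian, centered and independent of the weights, with $\E\,\gamma_{ai}\gamma_{a'j}^\top=\delta_{aa'}K^{ij}$. The main result of Ref.~\cite{Aiudi} is then Eq.~\eqref{eq:integral} below, and Eq.~\eqref{eq:laplace} justifies its saddle-point evaluation.

\begin{theorem}\label{thm:action}
For every training set, every odd $\sigma$ with finite local kernels, and $N>p(p+1)$,
\begin{equation}
\ZG=\int_{\bar Q\succ0}d\bar Q\int\mathcal DQ\;e^{-\frac N2S(Q,\bar Q)} .
\label{eq:integral}
\end{equation}
Here $\mathcal DQ$ is Lebesgue measure on purely imaginary symmetric matrices, times a constant that depends only on $N$ and $p$. If $N\to\infty$ with $p,\alpha,\beta,\lambda_1$ fixed and $|y|^2+\sum_i\Tr K^{ii}=O(P)$, then
\begin{equation}
-\frac2N\log\ZG=\min_{\bar Q\succ0}S_*(\bar Q)+O\Big(\frac{\log N}N\Big).
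\label{eq:laplace}
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:action}, rests on one identity. Since the channels are independent and centered,
\begin{equation}
\mathrm{Cov}(f\mid u)=\mathrm{Cov}(g\mid u)=\sum_{a,i,j}u_{ai}u_{aj}K^{ij}=\KR\big(\bar Q(u)\big),
\qquad
\bar Q(u)=\lambda_1p\sum_{a=1}^Nu_au_a^\top .
\label{eq:key}
\end{equation}
Thus the renormalized kernel is the covariance of the outputs given the readouts, at any size and with no approximation. The term $\Phi$ in the action is the evidence of a Gaussian process with this kernel. The other two terms encode the Wishart law of $\bar Q(u)$.

Every minimizer of $S_*$ gives a stationary point of $S$, and so solves the saddle-point equations
\[
\bar Q=(\Id+Q)^{-1},\qquad
Q_{ij}=\frac{\Tr(GK^{ij})-y^\top GK^{ij}Gy}{\lambda_1pN},\qquad
G=\big(\Id/\beta+\KR(\bar Q)\big)^{-1}.
\]
The other two architectures of Ref.~\cite{Aiudi} need no separate calculation. A fully-connected network is the case $p=1$, where $\bar Q$ is a scalar. A locally connected network is obtained by padding the $X_i$ with zeros so that they read disjoint parts of $w_a\in\R^{pM}$. Then $K^{ij}=0$ for $i\ne j$, and only the diagonal of $\bar Q$ enters the kernel.

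\section{When the Gaussian equivalence gives the true free energy}

We now compare $Z$ with $\ZG$. Let $\ET$ denote the average over the training set. We make two assumptions, with constants $D\ge1$, $Y$ and $\kappa>0$.
\begin{itemize}
\item[(H1)] The activation is odd and $C^2$, with $|\sigma'|,|\sigma''|\le D$.
\item[(H2)] The examples $(x^\mu,y^\mu)$ are i.i.d., with a law that may depend on $P$. They satisfy $|y^\mu|\le Y$ and
\[
\ET\,e^{P\Lambda/\kappa}\le e^P,\qquad\text{where }\ \Lambda=D^2\sum_{i=1}^p\|X_i\|^2 .
\]
\end{itemize}
Assumption (H1) covers $\tanh$ and $\mathrm{erf}$. The bound on $\Lambda$ says that the Gram matrices of the patches have bounded spectrum. It holds for centered sub-Gaussian inputs whenever $P/M$ is bounded (Appendix~\ref{app:data}). This matches the scaling proposed in Ref.~\cite{Aiudi}, with finitely many patches and $N_0\propto P$. Patches may overlap or be correlated, and the labels may depend on the inputs in any way.

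For a set $\mathcal S$ of readouts, write $Z(\mathcal S)=\E[\phi(f)\mathbf 1_{u\in\mathcal S}]$, and likewise $\ZG(\mathcal S)$. The \emph{uncondensed} readouts are
\[
\cA=\Big\{u:\ \max_a|u_a|\le\delta\Big\},\qquad\delta=(\log N)^{-4}.
\]
Under the prior $|u_a|$ is of order $N^{-1/2}$, whereas a condensed channel has $|u_a|$ of order one.

\begin{theorem}\label{thm:exact}
Assume {\rm(H1)} and {\rm(H2)}, and let $N\to\infty$ with $p,\alpha,\beta,\lambda_0,\lambda_1,D,Y,\kappa$ fixed.
\begin{itemize}
\item[(a)] For all values of these parameters,
\[
-\frac2N\log Z(\cA)-\min_{\bar Q\succ0}S_*(\bar Q)\longrightarrow0\qquad\text{in probability.}
\]
\item[(b)] The same holds with $Z$ in place of $Z(\cA)$ if
\begin{equation}
4\alpha\beta^2\kappa\,(Y^2+2\kappa R^2)\le\lambda_1p,
\qquad\text{where }\ R^2=\frac4{\lambda_1}+\frac{2\alpha\beta}{\lambda_1p}\Big(Y^2+\frac{2\kappa}{\lambda_1}\Big).
\label{eq:small}
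\end{equation}
\end{itemize}
\end{theorem}

With the other parameters fixed, condition \eqref{eq:small} holds if $\alpha$ is small, if $\beta$ is small, or if $\lambda_1$ is large. Part (a) also gives a criterion valid for all parameters. Under (H1) and (H2), the action yields the true free energy if and only if the posterior probability $Z(\cA)/Z$ is $e^{-o(N)}$.

The proof is in Appendix~\ref{app:exact}. We interpolate between $g$ and $f$ at fixed readouts. By Eq.~\eqref{eq:key} the second-order terms cancel. What remains is at most of order $P\sum_a|u_a|^3$ times the cube of the largest training residual, and a leave-one-out argument shows that this residual is of order at most $\log P$.

Part (b) cannot be extended to all parameters, as we prove in Appendix~\ref{app:false}.

\begin{proposition}\label{prop:false}
Let $p\ge1$, $\sigma=\sin$, $\lambda_0=\lambda_1=1$, $s=M=N$, $N_0=pN$ and $\alpha=p+2$. Let the inputs be independent and uniform on $\{\pm1\}^{N_0}$, and let $y=\sin(X_1w_*)$ with $w_*=(1,\dots,1)$. Then {\rm(H1)} and {\rm(H2)} hold. Yet for every sufficiently large fixed $\beta$, with probability tending to one,
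\[
-\frac2N\log Z\le\min_{\bar Q\succ0}S_*(\bar Q)-1 .
\]
\end{proposition}

\section{Discussion}

Local kernel renormalization has a simple origin. Patches that share a filter have correlated activations, and the Gram matrix of the readouts sets the weight of each correlation. Changing this matrix by order one costs order $N$ under the prior, and the likelihood can pay that cost once $P$ is of order $N$. The effective action is the balance between the two.

Theorem~\ref{thm:action} has the full scope of the result of Ref.~\cite{Aiudi}, and like that result it concerns the Gaussian-equivalent model. Our statement about the network itself is narrower, and Proposition~\ref{prop:false} shows that some narrowing is unavoidable. Three questions are left open. (i) Condition \eqref{eq:small} is only sufficient, and we do not locate the onset of condensation. (ii) Theorem~\ref{thm:exact} concerns the free energy at positive temperature. It does not treat the test error or $\beta=\infty$. (iii) Assumption (H2) excludes Gram matrices with diverging eigenvalues, which are typical of unwhitened images.

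\appendix

\section{Derivation of the effective action}
\label{app:action}

\begin{proof}[Proof of Eq.~\eqref{eq:integral}]
Given $u$, the vector $g$ is a centered Gaussian with covariance \eqref{eq:key}. One Gaussian integral gives
\begin{equation}
\ZG=\E\,e^{-\Phi(\bar Q(u))/2}.
\label{eq:mixture}
\end{equation}
Moreover $\bar Q(u)=N^{-1}\sum_az_az_a^\top$, where the $z_a=\sqrt{\lambda_1pN}\,u_a$ are independent standard Gaussians. So for imaginary symmetric $Q$,
\[
\E\,e^{-\frac N2\Tr Q\bar Q(u)}=\big(\E\,e^{-z_1^\top Qz_1/2}\big)^N=e^{-\frac N2\Tr\log(\Id+Q)} .
\]
This characteristic function has modulus at most $(1+\Tr Q^\dagger Q)^{-N/4}$, which is integrable for $N>p(p+1)$. By Fourier inversion, $\bar Q(u)$ has density $\int\mathcal DQ\,e^{\frac N2[\Tr Q\bar Q-\Tr\log(\Id+Q)]}$. Inserting it in Eq.~\eqref{eq:mixture} gives Eq.~\eqref{eq:integral}.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:laplace}]
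In its usual form, the Wishart law of $\bar Q(u)$ is $c_Ne^{-NI/2}d\nu$. The measure $d\nu=(\det\bar Q)^{-(p+1)/2}d\bar Q$ is invariant under congruences. Thus $\ZG=c_NJ$ with $J=\int e^{-NS_*/2}d\nu$. We have $S_*\ge I\ge0$, the sublevel sets of $I$ are compact, and $S_*(\Id)=O(1)$ by assumption. Hence $S_*$ attains its minimum $m=O(1)$ at a matrix $\bar Q_*$ with $\Tr\bar Q_*=O(1)$.

For an upper bound on $J$, use $NS_*\ge(N-p-1)m+(p+1)I$ and the fact that $e^{-(p+1)I/2}$ is $\nu$-integrable. For a lower bound, restrict to $\bar Q_*\preceq\bar Q\preceq(1+1/N)\bar Q_*$. By invariance, this set has $\nu$-measure of order $N^{-p(p+1)/2}$. The map $\KR$ is linear and preserves order, so $NS_*\le Nm+\Tr\bar Q_*+\alpha$ on the set. Therefore $\log J=-Nm/2+O(\log N)$. The same estimate with $\Phi=0$ shows that $\log c_N=O(\log N)$.
\end{proof}

\section{Proof of the Gaussian equivalence}
\label{app:exact}

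We use two standard facts about a standard Gaussian vector $w$ and $C^1$ functions $F,F'$ with bounded gradients. The first is integration by parts in the form \cite{NPbook}
\begin{equation}
\mathrm{Cov}(F,F')=\E\big[\cM\nabla F\cdot\nabla F'\big],\qquad
\cM V(w)=\int_0^1\E_{\tilde w}V\big(\rho w+\sqrt{1-\rho^2}\,\tilde w\big)\,d\rho,
\label{eq:ibp}
\end{equation}
where $\tilde w$ is an independent copy of $w$. The average $\cM$ increases neither the supremum of $|V|$ nor the Lipschitz constant of $V$. The second is Gaussian concentration \cite{BLM}: if $|\nabla F|\le\ell$, then $\E\,e^{F-\E F}\le e^{\ell^2/2}$.

Fix the data and $u$, and let $\nabla_a$ be the gradient in $w_a$. For $b\in\R^P$, the vector
\[
\nabla_a(b\cdot f)=\sum_iu_{ai}X_i^\top\mathrm{diag}(b)\,\sigma'(X_iw_a)
\]
involves no filter other than $w_a$. By (H1),
\begin{equation}
|\nabla_a(b\cdot f)|\le\sqrt\Lambda\,|u_a|\,|b|,\qquad
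\|\nabla_a^2(b\cdot f)\|\le\Lambda\,|u_a|\,\|b\|_\infty .
\label{eq:derivs}
\end{equation}
For $t\in[0,1]$ put $f_t=\sqrt t\,f+\sqrt{1-t}\,g$. Then
\begin{equation}
\E\big[e^{b\cdot f_t}\mid u\big]\le e^{\Lambda|u|^2|b|^2/2},\qquad \KR(\bar Q(u))\preceq\Lambda|u|^2\,\Id .
\label{eq:subg}
\end{equation}
Indeed, concentration gives the first bound for $f$. Expanding at $b=0$ gives the second bound. That in turn gives the first bound for $g$, and hence for $f_t$. Finally, for any law of $u$, Jensen's inequality yields
\begin{equation}
\E\,\phi(f_t)\ge\exp\Big[-\frac{\beta P}2\big(Y^2+\Lambda\,\E|u|^2\big)\Big].
\label{eq:jensen}
\end{equation}

\subsection{Comparison for uncondensed readouts}

In this subsection $u$ has an arbitrary law $\pi$ that does not depend on the data and is supported on
\[
\Big\{|u|\le R,\ \sum_a|u_a|^3\le\epsilon\Big\}.
\]
Let $Z_t=\E\,\phi(f_t)$, let $\langle\,\cdot\,\rangle_t=\E[\,\cdot\;\phi(f_t)]/Z_t$, and let $r=y-f_t$ be the residual. Implied constants depend only on $\beta,Y,\kappa,R$.

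\begin{lemma}\label{lem:residual}
Uniformly in $t$, we have $\ET\langle\|r\|_\infty^3\rangle_t=O(\log^3P)$.
\end{lemma}

\begin{proof}
Take $N$ independent continuous centered Gaussian processes on $\R^M$ with covariance $\E\,\sigma(w_1\cdot z)\sigma(w_1\cdot z')$. Realize $\gamma_{ai}$ by evaluating the $a$-th process at the rows of $X_i$. Let $\theta$ collect these processes and the weights. Its prior does not depend on the data, and $r_\mu=r_\theta(x^\mu,y^\mu)$ for a function $r_\theta$ of a single example.

Put $c^2=2/(\kappa R^2)$ and $H(\theta)=\E_{(x,y)}e^{c|r_\theta(x,y)|}$, the average being over one fresh example. Independence of the examples, Eq.~\eqref{eq:subg} and (H2) give
\begin{equation}
\E\,H^P=\ET\E\,e^{c\|r\|_1}\le e^{cYP}\sum_{b\in\{\pm1\}^P}\ET\E\,e^{c\,b\cdot f_t}\le\big(2e^{cY+1}\big)^P .
\label{eq:ghost}
\end{equation}

Fix $\mu$, and let $\langle\cdot\rangle'$ and $Z'\ge Z_t$ be the posterior average and partition function without example $\mu$. Restoring that example reweights by $e^{-\beta r_\mu^2/2}$, which decreases in $|r_\mu|$. An increasing and a decreasing function of one variable have nonpositive covariance, so $\langle e^{c|r_\mu|}\rangle_t\le\langle e^{c|r_\mu|}\rangle'$. Averaging the right side over example $\mu$ gives $\langle H\rangle'$. Since the likelihood is at most one,
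\[
\langle H\rangle'\le\big(\langle H^P\rangle'\big)^{1/P}\le\big(\E\,H^P/Z'\big)^{1/P}\le2e^{cY+1}\,e^{\beta(Y^2+\Lambda R^2)/2},
\]
by Eqs.~\eqref{eq:ghost} and \eqref{eq:jensen}. For $P\ge\beta\kappa R^2/2$, (H2) and Jensen's inequality give $\ET\,e^{\beta\Lambda R^2/2}\le e^{\beta\kappa R^2/2}$. Thus $\ET\langle e^{c|r_\mu|}\rangle_t=O(1)$. A union bound gives $\ET\langle\mathbf 1_{\|r\|_\infty>h}\rangle_t=O(Pe^{-ch})$ for all $h>0$, and integrating this tail proves the claim.
\end{proof}

\begin{lemma}\label{lem:compare}
We have $\ET\big[\mathbf 1_{\Lambda\le2\kappa}\,|\log Z_1-\log Z_0|\big]=O(\epsilon P\log^3P)$.
\end{lemma}

\begin{proof}
Fix the data and condition on $u$. With gradients taken in all the filters, define
\[
T_{\mu\nu}=\cM\nabla f_\mu\cdot\nabla f_\nu,\qquad
\Gamma_{\mu\nu\omega}=\cM\nabla T_{\mu\nu}\cdot\nabla f_\omega ,
\]
where Greek subscripts label coordinates in $\R^P$. By Eqs.~\eqref{eq:ibp} and \eqref{eq:key}, $\E\,T$ is the covariance of both $f$ and $g$. For $0<t<1$,
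\begin{align}
\frac d{dt}\E\,\phi(f_t)
&=\frac12\sum_\mu\E\Big[\Big(\frac{f_\mu}{\sqrt t}-\frac{g_\mu}{\sqrt{1-t}}\Big)\partial_\mu\phi(f_t)\Big]\nonumber\\
&=\frac12\sum_{\mu,\nu}\E\big[(T_{\mu\nu}-\E\,T_{\mu\nu})\,\partial_{\mu\nu}\phi(f_t)\big]
=\frac{\sqrt t}2\sum_{\mu,\nu,\omega}\E\big[\Gamma_{\mu\nu\omega}\,\partial_{\mu\nu\omega}\phi(f_t)\big].
\label{eq:twice}
\end{align}
The second equality uses Eq.~\eqref{eq:ibp} with $F=f_\mu$, and ordinary Gaussian integration by parts for $g_\mu$. The third uses Eq.~\eqref{eq:ibp} with $F=T_{\mu\nu}$.

View $T$ and $\Gamma$ as multilinear forms, and let $b,b',b''\in[-1,1]^P$. In
\[
T(b,b')=\sum_a\cM\nabla_a(b\cdot f)\cdot\nabla_a(b'\cdot f),
\]
only the $a$-th term depends on $w_a$. By Eq.~\eqref{eq:derivs}, each of its two factors has norm at most $\sqrt{\Lambda P}\,|u_a|$ and Lipschitz constant at most $\Lambda|u_a|$. So $|\nabla_aT(b,b')|\le2\Lambda^{3/2}\sqrt P\,|u_a|^2$. Using Eq.~\eqref{eq:derivs} once more gives the deterministic bound
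\begin{equation}
|\Gamma(b,b',b'')|\le2\Lambda^2P\sum_a|u_a|^3\le2\Lambda^2P\epsilon .
\label{eq:Gamma}
\end{equation}

Now
\[
\partial_{\mu\nu\omega}\phi=\big[\beta^3r_\mu r_\nu r_\omega-\beta^2(\delta_{\mu\nu}r_\omega+\delta_{\mu\omega}r_\nu+\delta_{\nu\omega}r_\mu)\big]\phi .
\]
The Kronecker symbol $\delta_{\mu\nu}$ is the average of $b_\mu b_\nu$ over $b\in\{\pm1\}^P$, so Eq.~\eqref{eq:Gamma} applies to all four terms. Averaging Eq.~\eqref{eq:twice} over $u$ and dividing by $Z_t$, we obtain
\[
\Big|\frac d{dt}\log Z_t\Big|\le\Lambda^2P\epsilon\,\big\langle\beta^3\|r\|_\infty^3+3\beta^2\|r\|_\infty\big\rangle_t .
\]
Integrate over $t$ and apply Lemma~\ref{lem:residual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

We return to the Gaussian prior on $u$. By (H2), the event $\Lambda\le2\kappa$ has probability at least $1-e^{-P}$, and we work on it. There Eq.~\eqref{eq:laplace} applies, by Eq.~\eqref{eq:subg}.

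Let $\cB=\{|u|\le R\}$, with $R$ as defined in Eq.~\eqref{eq:small}. The variable $\lambda_1pN|u|^2$ is chi-squared with $pN$ degrees of freedom. Chernoff's bound, and Eq.~\eqref{eq:jensen} with $\E|u|^2=1/\lambda_1$, give
\begin{equation}
\Pr(u\notin\cB)\le2^{pN/2}e^{-\lambda_1pNR^2/4}\le e^{-N/2}\min(Z,\ZG).
\label{eq:ball}
\end{equation}
As $\phi\le1$, the complement of $\cB$ has posterior probability at most $e^{-N/2}$ in both models.

\emph{Part (a).} In the Gaussian model the likelihood of $u$ depends only on $\bar Q(u)$. So the posterior of the $N\times p$ matrix $u$ is invariant under $u\mapsto Ou$ for orthogonal $O$. A uniform unit vector $e\in\R^N$ has $\E\sum_ae_a^4=3/(N+2)$, and $|u_a|^4\le p\sum_iu_{ai}^4$. By Markov's inequality, $\cB\setminus\cA$ has posterior probability at most $3pR^4/(N\delta^4)\to0$ in this model. Hence $\ZG(\cA\cap\cB)=(1-o(1))\ZG$.

Apply Lemma~\ref{lem:compare} with $\pi$ the prior conditioned on $\cA\cap\cB$, and with $\epsilon=R^2\delta$. Since $\delta\log^3P\to0$, it gives
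\[
\frac1N\log\frac{Z(\cA\cap\cB)}{\ZG}\longrightarrow0\qquad\text{in probability.}
\]
By Eq.~\eqref{eq:ball}, $0\le Z(\cA)-Z(\cA\cap\cB)\le e^{-N/2}\ZG$. Part (a) now follows from Eq.~\eqref{eq:laplace}.

\emph{Part (b).} By part (a) and Eq.~\eqref{eq:ball}, it suffices to show that $Z(\cB\setminus\cA)/Z\to0$. Fix a channel $a$ and let $\xi$ be its contribution to $f$. Put
\[
\zeta=\E[\phi(f)\mid u],\qquad\zeta_a=\E[\phi(f-\xi)\mid u],\qquad\eta=\beta\Lambda|u_a|^2 ,
\]
so that $\zeta_a$ does not depend on $u_a$. The vector $r'=y-(f-\xi)$ does not depend on $w_a$, and
\[
\phi(f)=\phi(f-\xi)\,e^{\beta r'\cdot\xi-\beta|\xi|^2/2}.
\]
Average over $w_a$, and apply Eq.~\eqref{eq:subg} to the single channel $\xi$. By Jensen's inequality the result is at least $e^{-\eta P/2}\phi(f-\xi)$. Dropping the term $-\beta|\xi|^2/2$ shows that it is at most $\phi(f-\xi)^{1-\eta}$. Averaging over the other filters gives
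\begin{equation}
e^{-\eta P/2}\zeta_a\le\zeta\le\zeta_a^{1-\eta}.
\label{eq:cavity}
\end{equation}
The upper bound follows from concavity if $\eta\le1$, and from $\zeta\le1\le\zeta_a^{1-\eta}$ if $\eta>1$.

The lower bound in Eq.~\eqref{eq:cavity}, with Jensen's inequality in $u_a$, gives $Z\ge e^{-\alpha\beta\kappa/\lambda_1}\E\,\zeta_a$. Next let $\chi=\lambda_1pN|u_a|^2$, which is chi-squared with $p$ degrees of freedom. On $\cB$, Eq.~\eqref{eq:jensen} gives $-\log\zeta_a\le\beta P(Y^2+2\kappa R^2)/2$. So the upper bound in Eq.~\eqref{eq:cavity} and condition \eqref{eq:small} give $\zeta\le\zeta_ae^{\chi/4}$ on $\cB$. Summing over $a$ and using $\E\,e^{3\chi/8}=2^p$, we conclude that
\[
\frac{Z(\cB\setminus\cA)}Z
\le Ne^{\alpha\beta\kappa/\lambda_1}\,\E\big[e^{\chi/4}\mathbf 1_{\chi>\lambda_1pN\delta^2}\big]
\le2^pN\,e^{\alpha\beta\kappa/\lambda_1}\,e^{-\lambda_1pN\delta^2/8}\longrightarrow0 .
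\]
This completes the proof. \qed

\section{An example in which the action fails}
\label{app:false}

We prove Proposition~\ref{prop:false}. Here $D=Y=1$, and (H2) follows from Appendix~\ref{app:data}. Let $\beta\ge1$ and $\tau=\beta^{-1/2}$, and work on the event $\Lambda\le2\kappa$. Implied constants depend on $p$ but not on $\beta$.

\emph{The network.} Let the first channel imitate the teacher and the others stay almost silent. That is, consider the event
\[
\|w_1-w_*\|_\infty\le\tau,\qquad|u_{ai}-\delta_{a1}\delta_{i1}|\le\tau/\sqrt{pN}\quad\text{for all }a,i .
\]
It confines $(p+1)N$ independent standard Gaussians to intervals of length $2\tau$ whose squared centers sum to $(p+1)N$. Its prior probability is therefore at least $\tau^{(p+1)N}e^{-O(N)}$.

On this event the contribution of the first channel is within $\tau\sqrt{\Lambda N}+\tau\sqrt{p\alpha}$ of $y$. The sum of the other channels is centered, with mean square norm at most $\Lambda P\tau^2$ by Eq.~\eqref{eq:subg}. Thus $\beta|y-f|^2$ has conditional mean $O(N)$, and Jensen's inequality gives
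\begin{equation}
-\frac2N\log Z\le(p+1)\log\beta+O(1).
\label{eq:true}
\end{equation}

\emph{The action.} The $pP\times pP$ matrix $C$ with blocks $X_iX_j^\top$ is positive semidefinite with unit diagonal. The matrix $K$ with blocks $K^{ij}$ equals $e^{-1}\sinh C$, the function being applied entrywise. With probability tending to one, Hoeffding's inequality bounds all the off-diagonal entries of $C$ by $O(\sqrt{\log N/N})$. The off-diagonal entries of $\sinh C-C$ then have absolute row sums $O(N^{-1/2}\log^{3/2}N)$. As $e^{-1}(\sinh1-1)>1/20$, we get $K\succeq\Id/20$ for large $N$. Also $|y|^2\ge P/4$ with probability tending to one, because $\ET(y^\mu)^2\to(1-e^{-2})/2$ by the central limit theorem.

For $\bar Q\succ0$ put $q=1/\beta+\Tr\bar Q/p$. Every such $\bar Q$ equals $\bar Q(u)$ for some $u$. So the bound on $K$ and Eq.~\eqref{eq:subg} place the spectrum of $\Id/\beta+\KR(\bar Q)$ in $[q/20,(1+2\kappa)q]$. Hence, uniformly in $\bar Q$,
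\[
S_*(\bar Q)\ge\alpha\Big[\log\frac{\beta q}{20}+\frac1{4(1+2\kappa)q}\Big]\ge(p+2)\log\beta-O(1).
\]
For large $\beta$ this exceeds the right side of Eq.~\eqref{eq:true} by at least one. \qed

\section{Sub-Gaussian inputs}
\label{app:data}

Suppose that the inputs are i.i.d.\ with $\ET\,e^{z\cdot x^\mu}\le e^{L^2|z|^2/2}$ for all $z\in\R^{N_0}$. We check that the bound on $\Lambda$ in (H2) holds for any
\[
\kappa\ge48\,pD^2L^2(1+P/M)/\lambda_0 .
\]
Let $\tilde X_i=\sqrt{\lambda_0M}\,X_i$. For unit vectors $b$ and $z$, the variable $b^\top\tilde X_iz$ is sub-Gaussian with the same constant $L$. Hence $\ET\exp[(b^\top\tilde X_iz)^2/(4L^2)]\le\sqrt2$. The norm $\|\tilde X_i\|$ is at most twice the maximum of $b^\top\tilde X_iz$ over $1/4$-nets of the two unit spheres, and these can be chosen with at most $9^{P+M}$ pairs \cite{Vershynin}. Therefore
\[
\ET\exp\big[\|\tilde X_i\|^2/(16L^2)\big]\le e^{3(P+M)} .
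\]
By the choice of $\kappa$,
\[
\frac{P\Lambda}\kappa\le\frac P{3(P+M)}\cdot\frac1p\sum_{i=1}^p\frac{\|\tilde X_i\|^2}{16L^2}.
\]
The inequalities of H\"older and Jensen now give $\ET\,e^{P\Lambda/\kappa}\le e^P$.

\end{document}
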